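\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\def\de{{\rm d}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\ii{{\rm i}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Change point estimation for finite-velocity random motions observed on a coarse time grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle moves on the line with a velocity driven by a Markov chain with $m$ states; the telegraph process has $m=2$. The velocities and the switching rates, all unknown, change at an unknown time away from the ends of $[0,T]$. The position is recorded with a mesh $\Delta\to\infty$. We prove that the minimax error in dating a change of size at least $\rho$ has order $\Delta^{2m-1}/\rho^2$, when this is $o(T)$. Here $\rho$ lies between a power of $1/\Delta$ and a small constant. The motions range over a compact set on which an explicit generic condition holds, and which contains a neighbourhood of a motion with independently resampled velocities. The rate is attained by least squares on polynomials in two consecutive increments. For fixed changes that preserve drift and diffusivity we also prove a dichotomy that needs no generic condition. Either the detection threshold for $T$ and the dating error are the same integer power of $\Delta$, with an explicit limit law above the threshold, or detection needs a record exponentially long in $\Delta$. The second case occurs with four distinct velocities, and not with fewer.
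\end{abstract}

\newpage

\section{Introduction}
Let $J$ be an irreducible continuous-time Markov chain with $m$ states, and attach a velocity $v_x$ to each state $x$. The position of a particle driven by $J$ is
\begin{equation}\label{motion}
X(t)=\int_0^t v_{J(s)}\,\de s,\qquad t\ge0 .
\end{equation}
Two opposite velocities and a common switching rate $\lambda$ give the telegraph process of Goldstein (1951) and Kac (1974). With more states, \eqref{motion} is the basic random evolution (Griego and Hersh, 1969) and a standard model for the movement of cells and animals (Othmer {\it et al.}, 1988). Over long times $X$ resembles a Brownian motion with some drift $\mu$ and diffusivity $\sigma^2$. Only two of the $m^2$ parameters survive in this limit.

Iacus and Yoshida (2006) and De Gregorio and Iacus (2008) estimated the rate of a telegraph process observed with a mesh $\Delta\to0$. In the same regime, De Gregorio and Iacus (2007) dated a change of $\lambda$, the velocity being known and constant. They applied the least squares method of Bai (1994) to the indicators of the sampling intervals that contain a turn. They also pointed out that their data sets are not of high frequency, and in one of them they found a change of velocity along with the change of rate. When the mesh is large almost every interval contains a turn, so these indicators are nearly constant.

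Coarse grids have been studied mainly for independent increments. Duval and Hoffmann (2011) treated a one-parameter compound Poisson model at all scales. Duval (2014) showed how the information on further parameters degenerates as $\Delta\to\infty$. Total variation approximations by Gaussian or diffusion models are given by Carpentier {\it et al.} (2021) for L\'evy processes and by Konakov {\it et al.} (2014) for observed Markov chains. The increments of \eqref{motion} form a hidden Markov model whose densities are hard to obtain beyond two states (see B\"auerle {\it et al.}, 2016).

We ask how well a change in the mechanism of the motion can be dated when $\Delta\to\infty$ and all velocities and rates are unknown. Throughout, the change occurs at a time $\theta$ away from the ends of the record $[0,T]$. We call it {\it hidden} if it preserves $\mu$ and $\sigma^2$. We call a motion {\it regular} if its velocities are distinct and an explicit determinant is not zero. Almost every motion is regular. The results are the following.

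\begin{itemize}
\item The minimax error in dating a change of size at least $\rho$ has order
$$\Delta^{2m-1}/\rho^2$$
when this is $o(T)$. Otherwise $\theta/T$ has no uniformly consistent estimator (Theorem \ref{minimax}). This holds for $\rho$ between a power of $1/\Delta$ and a small constant, over any compact set of regular motions that contains a neighbourhood of a motion with independently resampled velocities. Over such a set the motions themselves are estimated at the optimal rate $(\Delta^{2m-1}/T)^{1/2}$, provided this tends to zero and $T$ is polynomially bounded in $\Delta$.

\item Every fixed hidden change, between regular motions or not, has an order $k$, which is either at most $4m(m-1)$ or infinite. If $k$ is finite, the change can be detected consistently if and only if $T/\Delta^{k+1}\to\infty$. In that case a least squares estimator satisfies
$$\frac{I(\hat\theta-\theta)}{\Delta^{k+1}}\stackrel{d}{\to}\arg\max_u\left\{W(u)-\frac{|u|}{2}\right\},$$
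where $I$ is explicit and $W$ is a two-sided Brownian motion. Locally, the least squares criterion is asymptotically twice the exact log-likelihood ratio (Theorems \ref{limit} and \ref{dich}).

\item If $k$ is infinite, no test has nontrivial asymptotic power when $T\le e^{c\Delta}$. This happens for an explicit family with four distinct velocities, and cannot happen with two or three (Theorem \ref{four}).
\end{itemize}

The exponent $2m-1$ has an algebraic source. A regular motion can be rebuilt by linear algebra from exactly $m^2$ limiting cumulants of two consecutive increments (Theorem \ref{recon}). The faintest of these enters the data with the factor $\Delta^{-(m-1)}$, and we construct changes that alter no stronger cumulant.

Several ideas come from elsewhere. The spectral method is that of Nagaev (1957), and our analysis of least squares follows Bai (1994). The principle that the first unmatched moment sets the rate is familiar from finite mixtures (Heinrich and Kahn, 2018) and multi-reference alignment (Bandeira {\it et al.}, 2020). Our reconstruction uses divided differences in the manner of the Loewner method of realization theory (Mayo and Antoulas, 2007).

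Section \ref{sec:model} introduces the estimator and a test for the absence of a change. Section \ref{sec:rate} gives rates of convergence. Section \ref{sec:dist} expands the likelihood and derives limit laws and lower bounds. Section \ref{sec:appl} applies the theory to specific motions and completes the minimax theorem.

\section{Observation scheme and least squares criterion}\label{sec:model}

A {\it motion} with $m\ge2$ states is a pair $M=(Q,v)$, where $Q$ is an irreducible generator and $v\in\mathbb R^m$ is not constant. We write $V={\rm diag}(v)$, $\pi$ for the stationary row vector, $\one$ for the column of ones, and $|M-M'|$ for the Euclidean distance.

The particle follows $M_1$ up to time $\theta$ and $M_2$ afterwards. The chain keeps its state at time $\theta$, and its initial law is arbitrary. We observe
$$\eta_i=X(i\Delta)-X((i-1)\Delta),\qquad i=1,\dots,n+1,\qquad T=(n+1)\Delta .$$
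The law of the data is $P_\theta$, and $P_\infty$ is their law when $M_1$ is followed throughout. Expectation for the stationary motion $M_\nu$ is written $\E_\nu$.

The following assumptions hold everywhere. As $n\to\infty$, $\Delta=\Delta_n\to\infty$. The change point lies in $[2\delta T,(1-2\delta)T]$ for a known $\delta\in(0,1/4)$. The motions may depend on $n$, but stay in a fixed compact set $\mathcal K$ of motions. Constants $c,C>0$ are uniform over $\mathcal K$ and may vary from line to line. We put
$$\tau=\theta/T,\qquad j_0=\lfloor\theta/\Delta\rfloor,\qquad \eps=\Delta^{-1/2}.$$
For any characteristic $x$ of a motion, $[x]$ is its value for $M_2$ minus its value for $M_1$.

We use standard perturbation theory for a simple eigenvalue (Kato, 1966, Chapter II). For complex $u$ with $|u|\le u_0$, the matrix $Q+uV$ has a simple eigenvalue $\psi(u)$, analytic in $u$, with $\psi(0)=0$. Let $r(u)$ and $\ell(u)$ be its right and left eigenvectors, normalized by $\pi r(u)=\ell(u)\one=1$, and set
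$$K(u,w)=\ell(u)r(w),\qquad \Pi(u)=\frac{r(u)\ell(u)}{K(u,u)} .$$
For $u_0$ small, uniformly on $\mathcal K$, we have $|K-1|\le1/2$ and
\begin{equation}\label{spec}
e^{t(Q+uV)}=e^{t\psi(u)}\left\{\Pi(u)+O(e^{-ct})\right\},\qquad t\ge0 .
\end{equation}
The $(x,y)$ entry of the left side is $\E(e^{uX(t)};J(t)=y\mid J(0)=x)$. Since $K(u,0)=K(0,w)=1$, we can write
$$\psi(u)=\sum_{j\ge1}\psi_ju^j,\qquad \log K(u,w)=\sum_{a,b\ge1}\phi_{ab}u^aw^b .$$
The coefficients are rational functions of $(Q,v)$ without poles on the set of motions, so they are Lipschitz on $\mathcal K$. The drift is $\mu=\psi_1$ and the diffusivity is $\sigma^2=2\psi_2$. The latter is positive, since it equals $\sum_{x,y}\pi_xQ_{xy}(f_y-f_x)^2$ with $-Qf=v-\mu\one$. We take $u_0$ so small that $(\psi(u)-\mu u)/u^2$ has real part at least $c$.

For $j\ge1$ we call $\psi_{j+2}$ and the $\phi_{ab}$ with $a+b=j$ the {\it invariants of level $j$}. The {\it order} of a hidden change is the lowest level at which an invariant changes. It is $\infty$ if none does.

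The invariants are limiting cumulants. Indeed,
\begin{equation}\label{prod}
\pi\,\Pi(u_1)\cdots\Pi(u_l)\,\one=\frac{\prod_{i<l}K(u_i,u_{i+1})}{\prod_{i\le l}K(u_i,u_i)} .
\end{equation}
Fix $l$ and consider the cumulant generating function of $(\eta_1,\dots,\eta_l)$ for a stationary motion. By \eqref{spec}, \eqref{prod} and Cauchy's inequalities, the coefficient of $u_i^au_{i+1}^b$, for $a\ge1$ and $b\ge0$, is $\chi_{ab}+O(e^{-c\Delta})$, where
\begin{equation}\label{chi}
\chi_{a0}=\Delta\psi_a-\sum_{a'+b'=a}\phi_{a'b'},\qquad \chi_{ab}=\phi_{ab}\quad(b\ge1).
\end{equation}
Every other coefficient is $O(e^{-c\Delta})$.

We now define the estimator. Let $H_a$ be the monic Hermite polynomials for the standard normal density $\varphi$, and let $h_a=H_a/\sqrt{a!}$. Fix a degree $D\ge2$ and put
$$Y(z,z')=\big(h_a(z)h_b(z')\big)_{a\ge1,\ b\ge0,\ a+b\le D}\in\mathbb R^p,\qquad p=D(D+1)/2 .$$
Let $\hat Z_i$ be $\eta_i$ standardized by the sample mean and standard deviation. Put $\hat Y_i=Y(\hat Z_i,\hat Z_{i+1})$ and $S_j=\sum_{i\le j}\hat Y_i$. Fitting one mean to $\hat Y_1,\dots,\hat Y_j$ and another to $\hat Y_{j+1},\dots,\hat Y_n$ lowers the residual sum of squares by
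$$U_j=\frac{n}{j(n-j)}\left|S_j-\frac jnS_n\right|^2 .$$
The least squares estimator is
\begin{equation}\label{est}
\hat\theta=\hat\jmath\,\Delta,\qquad \hat\jmath=\arg\max_{\delta n\le j\le(1-\delta)n}U_j .
\end{equation}
It depends only on the data, $D$ and $\delta$.

For the proofs we use the deterministic standardization
$$Z_i=\frac{\eta_i-\Delta(\tau\mu_1+(1-\tau)\mu_2)}{s_n},$$
$$s_n^2=\Delta(\tau\sigma_1^2+(1-\tau)\sigma_2^2)+\Delta^2\tau(1-\tau)[\mu]^2 .$$
If the change is hidden or absent, $s_n^2=\sigma^2\Delta$. Let $Y_i=Y(Z_i,Z_{i+1})$ and $g=\E_2Y_1-\E_1Y_1$. Let $e_i=Y_i-\E_\nu Y_1$, where $\nu=1$ for $i\le j_0$ and $\nu=2$ for $i>j_0$. We write $\tilde Y_i,\tilde g,\tilde e_i$ for the same vectors completed by the coordinates $a=0$, $1\le b\le D$. By stationarity, $|\tilde g|\le\sqrt2\,|g|$.

\begin{lemma}\label{mix}
{\rm(i)} Let $f_i$ be a polynomial in $Z_i,\dots,Z_{i+q}$, with $q$ and the degree fixed and with coefficients bounded by one. Then
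$$\E\max_{l'\le l}\Big|\sum_{i=j+1}^{j+l'}(f_i-\E f_i)\Big|^2\le Cl .$$
The same bound holds for the partial sums of the $\tilde e_i$.

{\rm(ii)} Suppose that the change is hidden or absent, that $l\to\infty$ and that $j+l\le n$. Then $l^{-1/2}\sum_{j<i\le j+lt}e_i$, $0\le t\le1$, converges weakly to a standard Brownian motion in $\mathbb R^p$.
\end{lemma}

\begin{proof}
Let $\mathcal F_i$ be generated by $J$ up to time $i\Delta$, and be trivial for $i<0$. Put $\mathcal P_i=\E(\cdot|\mathcal F_i)-\E(\cdot|\mathcal F_{i-1})$. By \eqref{spec} with $u=\pm\eps$ and $t\le\Delta$, each conditional moment of $Z_i$ given $\mathcal F_{i-1}$ is bounded. So $\E(f_i|\mathcal F_{i-1})$ is a bounded function of $J((i-1)\Delta)$.

Every sampling interval contains a homogeneous piece of length $\Delta/2$. For large $n$ its transition matrix therefore reduces the oscillation of a function by a factor of at least two. Hence $\|\mathcal P_{i+q-d}f_i\|_2\le C2^{-d}$. Write $f_i-\E f_i=\sum_{d\ge0}\mathcal P_{i+q-d}f_i$, apply Doob's inequality for each $d$, and add the $L^2$ norms. This gives the first bound. The same contraction gives $\sum_i|\E\tilde e_i|\le C$, and hence the second.

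For (ii), formula \eqref{spec} shows that $\E(e^{tZ_i}|\mathcal F_{i-1})\to e^{t^2/2}$, uniformly in $i\ne j_0+1$ and in complex $|t|\le1$. So the conditional moments tend to the normal ones. The boundedly many indices near $j_0$ do not affect the limit.

Shift by one the index of the coordinates with $b\ge1$. This changes the partial sums by $O_p(l^{1/4})$, uniformly. It replaces $Y_i$ by the $\mathcal F_i$-measurable vector $Y_i^*$ with entries $h_a(Z_i)$ and $h_a(Z_{i-1})h_b(Z_i)$. We have $\|\E(Y_i^*|\mathcal F_{i-1})\|_4\to0$, and $\E Y_i^*Y_i^{*\top}$ tends to the identity. By the bound $C2^{-d}$ and dominated convergence, the martingales with differences $\mathcal P_{i-d}Y_i^*$, $d\ge1$, contribute $o_p(\sqrt l)$ in total.

The remaining martingale has differences $\mathcal P_iY_i^*$, with bounded fourth moments. By (i) applied to $Y_i^*Y_i^{*\top}$, its quadratic variation divided by $l$ tends to $t$ times the identity. The martingale invariance principle (Ethier and Kurtz, 1986, Theorem 7.1.4) completes the proof.
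\end{proof}

By part (i), the averages of the $Z_i$ and of the $Z_i^2$ tend to $0$ and $1$ in probability. Thus $\hat Z_i=x_nZ_i+y_n$ with $(x_n,y_n)\to(1,0)$. Expanding the polynomials, we get
\begin{equation}\label{decomp}
\hat Y_i=\text{(a vector not depending on $i$)}+A_n\tilde g\,\one_{\{i>j_0\}}+A_n\tilde e_i .
\end{equation}
The random matrix $A_n$ converges in probability to the projection that deletes the coordinates with $a=0$.

The first consequence is a test whose limiting critical values do not depend on the motion.

\begin{theorem}\label{null}
If $M_1=M_2$, then
$$\max_{\delta n\le j\le(1-\delta)n}U_j\stackrel{d}{\to}\sup_{\delta\le t\le1-\delta}\frac{|B^0(t)|^2}{t(1-t)},$$
where $B^0$ is a standard Brownian bridge in $\mathbb R^p$.
\end{theorem}

\begin{proof}
Here $\tilde g=0$, and the constant in \eqref{decomp} cancels from $S_j-jS_n/n$. By Lemma \ref{mix}, $n^{-1/2}(S_j-jS_n/n)$ with $j=\lfloor nt\rfloor$ converges weakly to $B^0$. Apply the continuous mapping theorem.
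\end{proof}

\section{Consistency and rates of convergence}\label{sec:rate}

The strength of a change at mesh $\Delta$ is measured by
\begin{equation}\label{info}
\gamma_{ab}=\frac{\sqrt{a!\,b!}\;[\chi_{ab}]}{s_n^{a+b}},\qquad
\gamma=(\gamma_{ab})_{a\ge1,\ b\ge0,\ a+b\le D},\qquad I_n=|\gamma|^2 .
\end{equation}
The sequence $I_n$ is bounded. For hidden changes it is $O(1/\Delta)$. We shall assume that
\begin{equation}\label{P}
I_n\ge\Delta^{-\kappa}\quad\text{for some fixed $\kappa>0$ and all large $n$.}
\end{equation}

\begin{lemma}\label{shift}
Under \eqref{P}, $|g|^2\asymp I_n$. If the change is hidden, then $g=\gamma+o(|\gamma|)$.
\end{lemma}

\begin{proof}
Let $\Lambda_\nu(t,t')=\log\E_\nu e^{tZ_1+t'Z_2}-(t^2+t'^2)/2$. Then
$$\sum_{a,b\ge0}\E_\nu\{h_a(Z_1)h_b(Z_2)\}\frac{t^at'^b}{\sqrt{a!\,b!}}=e^{\Lambda_\nu(t,t')} .$$
By \eqref{chi}, the coefficient of $t^at'^b$ in $\Lambda_2-\Lambda_1$ is $\gamma_{ab}/\sqrt{a!\,b!}+O(e^{-c\Delta})$ for $a\ge1$. The coefficients with $a=0$ repeat those with $b=0$. The error is $o(|\gamma|)$ by \eqref{P}.

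Up to degree $D$, the coefficients of $\Lambda_\nu$ and of $e^{\Lambda_\nu}$ are bounded and are polynomials in each other. This proves the first claim. For a hidden change the coefficients of $\Lambda_\nu$ tend to zero, and at zero the differential of the exponential map is the identity. This proves the second.
\end{proof}

\begin{theorem}\label{rate}
If \eqref{P} holds and $nI_n\to\infty$, then $\max_jU_j\to\infty$ in probability and
$$\hat\theta-\theta=O_p(\Delta/I_n).$$
\end{theorem}

\begin{proof}
Write $d=|j-j_0|$ and $w_j=j(n-j)/n$. Let $\omega_j=j_0/j$ for $j\ge j_0$, and $\omega_j=(n-j_0)/(n-j)$ for $j\le j_0$. Put
$$\hat g=A_n\tilde g,\qquad B_j=A_n\Big(\sum_{i\le j}\tilde e_i-\frac jn\sum_{i\le n}\tilde e_i\Big),\qquad \Sigma_j=\sum_{i\le j}e_i-\sum_{i\le j_0}e_i ,$$
and define $\tilde\Sigma_j$ in the same way from the $\tilde e_i$. Then $\hat g=g+o_p(|g|)$ and $\max_j|B_j|=O_p(\sqrt n)$.

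By \eqref{decomp}, $S_j-jS_n/n=B_j-\omega_jw_j\hat g$. Since $n|g|^2\to\infty$, this gives $U_{j_0}\to\infty$. Using $\omega_j^2w_j-w_{j_0}=-\omega_jd$, we also get
$$U_j-U_{j_0}=-\omega_jd\,|\hat g|^2-2\hat g\cdot(\omega_jB_j-B_{j_0})+\frac{|B_j|^2}{w_j}-\frac{|B_{j_0}|^2}{w_{j_0}} .$$
On the range of \eqref{est},
$$\omega_j\ge\delta,\qquad |1-\omega_j|\le Cd/n,\qquad w_j\ge cn,\qquad |w_j^{-1}-w_{j_0}^{-1}|\le Cd/n^2,$$
and $B_j-B_{j_0}=A_n\tilde\Sigma_j+d\,O_p(n^{-1/2})$. As $n^{-1/2}=o(|g|)$, it follows that, uniformly in $j$,
\begin{equation}\label{expand}
U_j-U_{j_0}=-\omega_jd\,|g|^2-2g\cdot\Sigma_j+o_p(1)\left(d\,|g|^2+|g|\,|\tilde\Sigma_j|\right).
\end{equation}

Apply Lemma \ref{mix}(i) to each block $2^qd_0\le d<2^{q+1}d_0$ and sum over $q\ge0$. This gives
$$P_\theta\left\{|\tilde\Sigma_j|>\delta d|g|/8\ \text{ for some $j$ with }d\ge d_0\right\}\le\frac{C}{d_0|g|^2} .$$
Outside this event, and when the factor $o_p(1)$ is below $\delta/4$, the right side of \eqref{expand} is negative for all $d\ge d_0$. Take $d_0=x/|g|^2$ with $x$ large. We obtain $\hat\jmath-j_0=O_p(|g|^{-2})$, and Lemma \ref{shift} finishes the proof.
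\end{proof}

It remains to see how small $I_n$ can be. Write $K(u,w)=\sum_{a,b\ge0}K_{ab}u^aw^b$. We call $M$ {\it regular} if $v_1<\dots<v_m$ and the matrix
$$G=(K_{ab})_{0\le a,b\le m-1}$$
is invertible. The function $\det G$ is rational in $(Q,v)$, and Lemma \ref{extremal} below shows that it is not identically zero. So the regular motions form an open set of full measure among the motions with increasing velocities.

Consider the $m^2$ numbers
$$\Xi(M)=\big((\psi_j)_{1\le j\le2m-1},\ (\phi_{ab})_{1\le a,b\le m-1}\big).$$

\begin{theorem}\label{recon}
There is a smooth map $\Upsilon$ on an open subset of $\mathbb R^{m^2}$ such that $\Upsilon(\Xi(M))=M$ for every regular motion $M$.
\end{theorem}

\begin{proof}
The two eigenvector equations give
$$\ell(u)(Q+uV)r(w)=\psi(u)K(u,w),\qquad \ell(u)(Q+wV)r(w)=\psi(w)K(u,w).$$
Solving this linear system,
\begin{equation}\label{loewner}
\begin{aligned}
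\ell(u)Vr(w)&=\frac{\psi(u)-\psi(w)}{u-w}\,K(u,w),\\
\ell(u)Qr(w)&=\frac{u\psi(w)-w\psi(u)}{u-w}\,K(u,w).
\end{aligned}
\end{equation}
The coefficient of $u^aw^b$ in the first quotient is $\psi_{a+b+1}$. In the second it is $-\psi_{a+b}$ if $a,b\ge1$, and zero otherwise. Also, $K_{ab}$ is a polynomial in the $\phi_{a'b'}$ with $a'\le a$ and $b'\le b$. Let $G^V$ and $G^Q$ be the matrices of the coefficients of $u^aw^b$, $0\le a,b\le m-1$, on the right sides of \eqref{loewner}. Then the entries of $G$, $G^V$ and $G^Q$ are polynomials in $\Xi(M)$.

Let $L$ have as rows the Taylor coefficients $\ell_0,\dots,\ell_{m-1}$ of $\ell$. Let $R$ have as columns the coefficients $r_0,\dots,r_{m-1}$ of $r$. Then $G=LR$, $G^V=LVR$ and $G^Q=LQR$. For regular $M$, both $L$ and $R$ are invertible, and
$$G^{-1}G^V=R^{-1}VR,\qquad G^{-1}G^Q=R^{-1}QR .$$
So the velocities are the ordered eigenvalues of $G^{-1}G^V$. The rows of $R$ are its left eigenvectors, normalized to have first entry one, because $r_0=\one$. Finally $Q=RG^{-1}G^QR^{-1}$. These steps define $\Upsilon$. They are smooth near $\Xi(M)$ because the eigenvalues are simple.
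\end{proof}

\begin{corollary}\label{upper}
Let $\mathcal K$ consist of regular motions and let $D\ge2m$. Then
\begin{equation}\label{lowinfo}
I_n\ge c\,|M_2-M_1|^2\Delta^{-(2m-2)} .
\end{equation}
\end{corollary}

\begin{proof}
If $\Delta[\mu]^2\ge1$, then $|\gamma_{10}|\ge c$ and the bound is clear. Otherwise $s_n^2\asymp\Delta$. By \eqref{chi} and \eqref{info}, in degrees up to $D$,
\begin{equation}\label{each}
|[\phi_{ab}]|\le C\Delta^{(a+b)/2}\sqrt{I_n},\qquad |[\psi_a]|\le C\Delta^{a/2-1}\sqrt{I_n}.
\end{equation}
Hence $|[\Xi]|\le C\Delta^{m-1}\sqrt{I_n}$. The map $\Upsilon$ is Lipschitz on the compact set $\Xi(\mathcal K)$.
\end{proof}

Theorem \ref{recon} also gives estimators of the two motions. Use the first $\lfloor\delta n\rfloor$ pairs $(\eta_i,\eta_{i+1})$ for $M_1$, and the last $\lfloor\delta n\rfloor$ for $M_2$. Let $a!\,b!\,\hat\chi_{ab}$ be their empirical joint cumulants. Solve \eqref{chi} for $\hat\psi_j$ and $\hat\phi_{ab}$, and set $\hat M_\nu=\Upsilon(\hat\Xi)$. Outside the domain of $\Upsilon$ the value is arbitrary.

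\begin{theorem}\label{param}
Let $\mathcal K$ consist of regular motions. If $T/\Delta^{2m-1}\to\infty$ and $T\le\Delta^\kappa$ for some fixed $\kappa$, then
$$|\hat M_\nu-M_\nu|=O_p\left(\sqrt{\Delta^{2m-1}/T}\right),\qquad\nu=1,2 .$$
\end{theorem}

\begin{proof}
Standardize the increments with the drift and diffusivity of $M_\nu$. By Lemma \ref{mix}(i), their empirical moments are within $O_p(n^{-1/2})$ of the stationary ones, and so are their empirical cumulants. Since $e^{-c\Delta}=o(n^{-1/2})$, we get $\hat\chi_{ab}-\chi_{ab}=O_p(\Delta^{(a+b)/2}n^{-1/2})$. As in \eqref{each}, this gives $\hat\Xi-\Xi=O_p(\Delta^{m-1}n^{-1/2})$. Finally, $\Upsilon$ is Lipschitz on a neighbourhood of $\Xi(\mathcal K)$.
\end{proof}

\section{Asymptotic distributions and lower bounds}\label{sec:dist}

In this section the change is hidden. We show that the vectors $Y_i$ asymptotically carry all the local information on $\theta$, provided that
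\begin{equation}\label{H}
\gamma_{ab}=o(\sqrt{I_n})\quad\text{for each fixed $a\ge1$, $b\ge0$ with $a+b>D$.}
\end{equation}

\begin{remark}\label{Hreg}
Condition \eqref{H} holds if $M_1\ne M_2$, $\mathcal K$ consists of regular motions and $D\ge2m$. Indeed, for $a+b>2m$ we have $|\gamma_{ab}|\le C|M_2-M_1|\,\eps^{2m-1}$, which is $o(\sqrt{I_n})$ by \eqref{lowinfo}.
\end{remark}

For one motion, let $\mathsf P_t$ be the matrix of measures whose $(x,y)$ entry is $P\{X(t)\in\cdot\,,J(t)=y\mid J(0)=x\}$. The norm of a matrix of measures is the largest row sum of total variations. The norm of a numerical matrix is the largest row sum of moduli.

The law of $l$ stationary increments is $\pi\mathsf P_\Delta(\de x_1)\cdots\mathsf P_\Delta(\de x_l)\one$. If every factor is changed by at most $\beta$ in norm, this law changes by at most
\begin{equation}\label{tele}
(1+\beta)^l-1 .
\end{equation}

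Let $\mathcal H$ be the linear map on polynomials given by $\mathcal Hf(z)=\E f(z+\ii\xi)$, where $\xi$ is a standard normal vector. It sends $\prod_it_i^{a_i}$ to $\prod_iH_{a_i}(z_i)$. Define matrix polynomials $\mathsf a_j$, of degree at most $3j$, by the formal series
$$\exp\Big\{\sum_{j\ge1}\eps^j\psi_{j+2}(t/\sigma)^{j+2}\Big\}\,\Pi(\eps t/\sigma)=\sum_{j\ge0}\eps^j\mathsf a_j(t),$$
and put $\mathsf A_N(\eps,z)=\sum_{j\le N}\eps^j\mathcal H\mathsf a_j(z)$. Note that $\mathsf A_0=\one\pi$. Finally, fix a smooth even function $\zeta$ that equals one on $[-u_0/2,u_0/2]$ and is supported in $(-u_0,u_0)$.

\begin{lemma}\label{kernel}
{\rm(i)} Let $\Gamma_\Delta$ have Fourier transform $\zeta(y)e^{\Delta\psi(\ii y)}\Pi(\ii y)$. Then $\|\mathsf P_\Delta-\Gamma_\Delta\|\le Ce^{-c\Delta}$.

{\rm(ii)} In the variable $z=(x-\mu\Delta)/(\sigma\sqrt\Delta)$, for each fixed $N\ge0$,
$$\|\mathsf P_\Delta-\mathsf A_N(\eps,z)\varphi(z)\de z\|\le C\eps^{N+1}.$$
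\end{lemma}

\begin{proof}
Choose $c_0>0$ such that $\max v-\min v\ge2c_0$ on $\mathcal K$. Write $\mathsf P_1=\mathsf P'+\mathsf P''$, where $\mathsf P'$ comes from the paths with fewer than $m$ jumps and with $|v_{J(1)}-v_{J(0)}|\ge c_0$. By irreducibility and compactness, each row of $\mathsf P'$ has mass at least $c_1>0$. So $\|\mathsf P''\|\le1-c_1$.

The entries of $\mathsf P'$ have bounded densities, supported in a bounded interval. To see this, fix the sequence of states and the intermediate holding times. Then $X(1)$ is an affine function of the first holding time, with slope at least $c_0$ in modulus.

On a bounded interval, the set where $\cos(yx-\alpha)>1-\beta$ has measure tending to zero with $\beta$, uniformly in $\alpha$ and in $|y|\ge u_0/2$. Applying this to the densities of $\mathsf P'$, we find $c_2\in(0,c_1)$ such that $\|\hat{\mathsf P}_1(y)\|\le1-c_2$ for $|y|\ge u_0/2$.

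With $l=\lfloor\Delta\rfloor$, write
$$\mathsf P_\Delta=(\mathsf P'')^{*l}*\mathsf P_{\Delta-l}+\mathsf F,\qquad \mathsf F=\sum_{j=0}^{l-1}(\mathsf P'')^{*j}*\mathsf P'*\mathsf P_{\Delta-j-1}.$$
The first term has norm at most $(1-c_1)^l$. For $|y|\le u_0/2$, formula \eqref{spec} gives $\hat{\mathsf F}-\hat\Gamma_\Delta=O(e^{-c\Delta})$. For $|y|\ge u_0/2$ we have $\|\hat{\mathsf F}(y)\|\le l(1-c_2)^{l-1}\|\widehat{\mathsf P'}(y)\|$, and $\widehat{\mathsf P'}$ is bounded in $L^2$. On this range $\hat\Gamma_\Delta$ is $O(e^{-c\Delta})$ and has compact support. By Plancherel's theorem, $\|\mathsf F-\Gamma_\Delta\|_{L^2}\le Ce^{-c_3\Delta}$.

Now $\mathsf F$ is supported in $[-C\Delta,C\Delta]$, and $\|x\Gamma_\Delta\|_{L^2}\le C\Delta$. The Cauchy--Schwarz inequality, applied on $|x|\le e^{c_3\Delta}$ and on its complement, proves (i).

For (ii), write $\psi(u)=\mu u+u^2\bar\psi(u)$. In the variable $z$, the transform of $\Gamma_\Delta$ is
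$$\zeta(\eps y/\sigma)\exp\{-y^2\bar\psi(\ii\eps y/\sigma)/\sigma^2\}\,\Pi(\ii\eps y/\sigma).$$
For $0\le\eps\le1$, each of its derivatives in $(\eps,y)$ is bounded by a polynomial in $|y|$ times $e^{-cy^2}$. Its Taylor polynomial of degree $N$ in $\eps$ is $e^{-y^2/2}\sum_{j\le N}\eps^j\mathsf a_j(\ii y)$, which is the transform of $\mathsf A_N\varphi$. The remainder and its derivative in $y$ are $O(\eps^{N+1})$ in $L^2$. Conclude with $\|f\|_{L^1}\le C(\|\hat f\|_{L^2}+\|\hat f'\|_{L^2})$.
\end{proof}

The next lemma lets us cut the record into independent blocks.

\begin{lemma}\label{cut}
Consider two consecutive sampling intervals. The first may contain a hidden change, and the second is governed by $M_\nu$. In the standardized variables, their joint kernel differs from $\varphi(z)\varphi(z')\one\pi_\nu\,\de z\,\de z'$ by $o(1)$ in norm.
\end{lemma}

\begin{proof}
By Lemma \ref{kernel}(ii), the second kernel may be replaced by $\varphi(z')\one\pi_\nu\,\de z'$. It remains to show that the first increment is asymptotically standard normal in total variation, from any starting state.

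The first interval consists of at most two homogeneous pieces, and one of them has length $t\ge\Delta/2$. By the same lemma, the contribution of that piece may be replaced by an independent $N(0,t/\Delta)$ variable. The contribution of the other piece is within $o(1)$ of $N(0,1-t/\Delta)$ in the L\'evy metric. This is clear if its length is below $\Delta^{1/4}$, and follows from Lemma \ref{kernel}(ii) otherwise. Convolution with a normal law of variance at least $1/2$ turns this into closeness in total variation.
\end{proof}

Let $P_\nu^{l}$ be the law of $(Z_1,\dots,Z_l)$ for the stationary motion $M_\nu$. On blocks of length $1/I_n$, both laws can be asymptotically singular with respect to Gaussian white noise. A Gaussian approximation is therefore not enough, and we compare the two laws with each other.

\begin{theorem}\label{lan}
Let the change be hidden, assume \eqref{P} and \eqref{H}, and let $lI_n\to h\in[0,\infty)$. Then $P_1^l$ and $P_2^l$ are mutually contiguous, and under $P_1^l$
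$$\log\frac{\de P_2^l}{\de P_1^l}=\gamma\cdot\sum_{i<l}(Y_i-\E_1Y_i)-\frac h2+o_p(1)\stackrel{d}{\to}N\left(-\frac h2,h\right).$$
\end{theorem}

\begin{proof}
By \eqref{P}, $l\le C\Delta^\kappa$. Fix $N\ge D$ so large that $l\eps^{(N+1)/2}\to0$. For the motion $M_\nu$ put
$$\mathcal L_\nu(\eps,z)=\pi\,\mathsf A_N(\eps,z_1)\cdots\mathsf A_N(\eps,z_l)\,\one .$$
By Lemma \ref{kernel}(ii) and \eqref{tele}, $\|P_\nu^l-\mathcal L_\nu\varphi^{\otimes l}\|\to0$. Since all moments of the $Z_i$ are bounded, the box $\mathcal B=\{\max_i|z_i|\le\eps^{-1/12}\}$ has probability tending to one under both laws.

\medskip\noindent{\it Step 1: Taylor expansion of the logarithm.}
Let $z\in\mathcal B$, and let $\eps'$ be complex with $|\eps'|\le\eps^{1/2}$. Then $\mathsf A_N(\eps',z_i)=\one\pi+O(\eps^{1/4})$. If a row vector $x$ satisfies $x\one=1$ and $\|x\|_1\le2$, then $x\mathsf A_N(\eps',z_i)=\pi+O(\eps^{1/4})$. The entries of this vector add up to $1+O(\eps^{1/4})$. After division by this sum, it satisfies the same two conditions as $x$.

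By induction, $\mathcal L_\nu(\eps',z)$ is a product of $l$ analytic factors, each within $1/2$ of one. So its logarithm is analytic in $\eps'$ and bounded by $l$. By Cauchy's inequalities, $\log\mathcal L_\nu(\eps,z)$ differs from its Taylor polynomial of degree $N$ by at most $2l\eps^{(N+1)/2}=o(1)$, uniformly on $\mathcal B$.

\medskip\noindent{\it Step 2: the Taylor polynomial is a sum of local terms.}
By \eqref{prod}, $\mathcal L_\nu$ agrees up to degree $N$ in $\eps$ with the formal series $\mathcal He^{F_\nu}$, where
$$F_\nu(t)=\sum_{j\ge1}\frac{\eps^j\psi_{j+2}}{\sigma^{j+2}}\sum_{i\le l}t_i^{j+2}
+\sum_{a,b\ge1}\frac{\eps^{a+b}\phi_{ab}}{\sigma^{a+b}}\Big(\sum_{i<l}t_i^at_{i+1}^b-\sum_{i\le l}t_i^{a+b}\Big).$$
By the definition of $\mathcal H$, as formal series,
\begin{equation}\label{cum}
\log\mathcal He^{F_\nu}(z)=\sum_{q\ge1}\frac1{q!}\,{\rm cum}_q\{F_\nu(z+\ii\xi)\},
\end{equation}
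where the cumulants refer to $\xi$.

Expand each cumulant multilinearly. Every monomial of $F_\nu$ involves one site or two adjacent sites, and the $\xi_i$ are independent. So a joint cumulant of $q$ monomials vanishes unless they all lie within $q+1$ consecutive sites. Up to degree $N$ in $\eps$, the series \eqref{cum} is therefore a sum, over $i$, of boundedly many polynomials of bounded degree in $z_i,\dots,z_{i+N}$. Each is a universal polynomial times a product of $q$ coefficients of $F_\nu$.

Each coefficient of $F_\nu$, with its power of $\eps$ included, is $O(\eps)$. By \eqref{chi}, \eqref{each} and \eqref{H}, it changes between the two motions by $O(\sqrt{I_n})$. The change is $o(\sqrt{I_n})$ when the monomial has degree above $D$. Hence the products with $q\ge2$ change by $O(\eps\sqrt{I_n})$. In the term $q=1$, which is $\mathcal HF_\nu$, the monomials of degree at most $D$ give the coordinates of $\gamma$. We conclude that, on $\mathcal B$,
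\begin{equation}\label{llr}
\log\frac{\mathcal L_2}{\mathcal L_1}=\gamma\cdot\sum_{i<l}Y_i+\sum_{i\le l}f_i+\sum_{a\le D}\gamma_{a0}h_a(Z_l)+o(1).
\end{equation}
Here the $f_i$ are polynomials as in Lemma \ref{mix}(i), with coefficients uniformly $o(\sqrt{I_n})$. The third sum is $o_p(1)$ under both laws.

\medskip\noindent{\it Step 3: the centering.}
Let $c_\nu$ be the expectation under $P_\nu^l$ of the first two sums in \eqref{llr}. By Lemma \ref{mix}(i), $\sum_if_i$ has variance $o(1)$ under both laws. So under $P_\nu^l$ the right side of \eqref{llr} is
$$c_\nu+\gamma\cdot\sum_{i<l}(Y_i-\E_\nu Y_i)+o_p(1).$$
By Lemma \ref{mix}, the middle term converges in law to $N(0,h)$.

By \eqref{chi}, \eqref{P} and \eqref{H}, each joint cumulant of $N+1$ consecutive $Z_i$ changes by $O(\sqrt{I_n})$ between the two motions. The same then holds for each joint moment. Thus $\E_2f_i-\E_1f_i=o(I_n)$, and
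$$c_2-c_1=(l-1)\,\gamma\cdot g+o(1)=O(1).$$

Let $\tilde P_\nu$ be the normalized restriction of $\mathcal L_\nu\varphi^{\otimes l}$ to $\mathcal B$. These are equivalent probability measures, and $\|\tilde P_\nu-P_\nu^l\|\to0$. Their log-likelihood ratio exceeds $x$ with $\tilde P_1$-probability at most $e^{-x}$. It is below $-x$ with $\tilde P_2$-probability at most $e^{-x}$. So $c_1$ is bounded above and $c_2$ is bounded below, and hence both are bounded.

The log-likelihood ratio is therefore tight under both measures, which are thus mutually contiguous. Le Cam's first lemma (van der Vaart, 1998, Lemma 6.4) forces $c_1\to-h/2$. Finally, $\de\tilde P_\nu/\de P_\nu^l\to1$ in $P_\nu^l$-probability, and by contiguity under the other law as well. So the expansion also holds for $P_1^l$ and $P_2^l$.
\end{proof}

Let $W$ be a standard two-sided Brownian motion. Put $\theta_u=\theta+u\Delta/I_n$ and $j(u)=\lfloor\theta_u/\Delta\rfloor$.

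\begin{theorem}\label{limit}
Let the change be hidden, and assume \eqref{P} and \eqref{H}.

{\rm(i)} Suppose that $nI_n\to\infty$. Under $P_\theta$, for each fixed $u$,
\begin{equation}\label{same}
\log\frac{\de P_{\theta_u}}{\de P_\theta}=\frac12\left(U_{j(u)}-U_{j_0}\right)+o_p(1).
\end{equation}
The process $\frac12(U_{j(u)}-U_{j_0})$ converges weakly on compact sets to $W(u)-|u|/2$, and
\begin{equation}\label{argmax}
\frac{I_n(\hat\theta-\theta)}{\Delta}\stackrel{d}{\to}\arg\max_u\left\{W(u)-\frac{|u|}2\right\}.
\end{equation}
For every $x>0$ and every estimator $\tilde\theta$, even one that uses $M_1$ and $M_2$,
\begin{equation}\label{lower}
\liminf_n\max_{\vartheta\in\{\theta,\theta_{2x}\}}P_\vartheta\left\{|\tilde\theta-\vartheta|\ge\frac{x\Delta}{I_n}\right\}\ge P\left\{N(0,1)>\sqrt{x/2}\right\}.
\end{equation}

{\rm(ii)} Suppose that $nI_n$ is bounded. Then $P_\theta$ and $P_\infty$ are mutually contiguous. No test for a change has both error probabilities tending to zero, and $\theta/T$ has no consistent estimator. If $nI_n\to0$, then $\|P_\theta-P_\infty\|\to0$.
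\end{theorem}

\begin{proof}
Since $I_n\to0$, formula \eqref{expand} and Lemma \ref{shift} give
$$\tfrac12(U_{j(u)}-U_{j_0})=-\gamma\cdot\Sigma_{j(u)}-|u|/2+o_p(1),$$
uniformly on compact sets. By Lemma \ref{mix}(ii), this converges weakly to $W(u)-|u|/2$. The limit is continuous, tends to $-\infty$, and has a unique maximizer. By Theorem \ref{rate}, $I_n(\hat\jmath-j_0)$ is tight. The argmax theorem (Kim and Pollard, 1990, Theorem 2.7) gives \eqref{argmax}.

Let $u>0$. Under both $P_\theta$ and $P_{\theta_u}$, apply Lemma \ref{cut} to the intervals $j_0+1,j_0+2$ and to the intervals $j(u)+1,j(u)+2$. Up to $o(1)$ in total variation, both laws become product measures. Their factors agree, except on the block between the two cuts, which has length $l\sim u/I_n$. That factor is $P_2^l$ for $P_\theta$ and $P_1^l$ for $P_{\theta_u}$.

Apply Theorem \ref{lan} with the motions interchanged. The log-likelihood ratio of the two products is $-\gamma\cdot\Sigma_{j(u)}-u/2+o_p(1)$. By contiguity, the errors $o(1)$ do not affect this expansion. This proves \eqref{same} for $u>0$, and the case $u<0$ is symmetric.

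For \eqref{lower}, test $\theta$ against $\theta_{2x}$ by choosing the point nearer to $\tilde\theta$. The log-likelihood ratio tends to $N(-x,2x)$. By the Neyman--Pearson lemma, the sum of the two errors has lower limit at least $2P\{N(0,1)>\sqrt{x/2}\}$.

For (ii), make a single cut at $\theta$. The laws $P_\theta$ and $P_\infty$ then differ only in the last factor, which has length $l\le n$. Apply Theorem \ref{lan} along subsequences on which $lI_n$ converges. For a hidden change $I_n$ does not depend on $\theta$, so the laws for any two change points are also mutually contiguous.
\end{proof}

\begin{remark}
The right side of \eqref{argmax} is the maximum likelihood estimator in the limit experiment. In that experiment the Bayes estimator has a smaller mean squared error (Ibragimov and Khasminskii, 1981; see also Dachian, 2010). Our minimax claims concern the order of the error.
\end{remark}

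We can now classify all fixed hidden changes. No regularity is assumed, and velocities may be repeated.

\begin{theorem}\label{dich}
Let $M_1$ and $M_2$ be fixed motions with $m$ states, and let the change be hidden, of order $k$.

{\rm(i)} If $k<\infty$, then $k\le4m(m-1)$. A test with both errors tending to zero exists if and only if $T/\Delta^{k+1}\to\infty$. For $D\ge k+2$, Theorem \ref{limit} applies with $I_n\sim I\Delta^{-k}$, where
\begin{equation}\label{I}
I=\frac{(k+2)!\,[\psi_{k+2}]^2}{\sigma^{2k+4}}
+\frac1{\sigma^{2k}}\bigg\{\sum_{a+b=k}a!\,b!\,[\phi_{ab}]^2+k!\Big(\sum_{a+b=k}[\phi_{ab}]\Big)^2\bigg\}>0 .
\end{equation}

{\rm(ii)} If $k=\infty$, there is $c>0$ such that $\|P_\theta-P_\infty\|\to0$ whenever $T\le e^{c\Delta}$.
\end{theorem}

\begin{proof}
Let $k<\infty$ and $D\ge k+2$. By \eqref{chi}, every $\gamma_{ab}$ is $O(\eps^k)$. Only $\gamma_{k+2,0}$ and the $\gamma_{ab}$ with $a+b=k$ can fail to be $o(\eps^k)$. This gives \eqref{P}, \eqref{H} and \eqref{I}. Since $nI_n\sim IT/\Delta^{k+1}$, the claim on tests follows from Theorems \ref{null}, \ref{rate} and \ref{limit}(ii).

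To bound $k$, note that the graph of $\psi$ lies on the curve $\det(z-Q-uV)=0$. This curve has degree $m$ and is smooth at the origin, where the derivative in $z$ is not zero. By B\'ezout's theorem, a polynomial of degree $d$ in $(u,\psi(u))$ either vanishes identically or has a zero of order at most $md$ at $u=0$.

Suppose that the two functions $\psi$ differ. The determinant of $M_2$, evaluated on the graph for $M_1$, vanishes to the same order as their difference. Hence $k+2\le m^2$.

Suppose instead that they agree. Let $\mathsf B(w)$ be the adjugate of $\psi(w)-Q-wV$, so that $r(w)=\mathsf B(w)\one/(\pi\mathsf B(w)\one)$. For each $a$, the function $\sum_b[K_{ab}]w^b=[\ell_ar(w)]$ is then a polynomial of degree at most $2m-2$ in $(w,\psi(w))$, divided by a function that is not zero at $0$. So a nonzero row of the array $[K_{ab}]$ has a nonzero entry with $b\le2m(m-1)$. By the same argument for $\ell$, that column has a nonzero entry with $a\le2m(m-1)$. The lowest total degree is the same in $[K]$ and in $[\log K]$. Therefore $k\le4m(m-1)$.

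If $k=\infty$, the two motions have the same $\psi$ and $K$. By \eqref{prod}, the signed measure $\pi\Gamma_\Delta(\de x_1)\cdots\Gamma_\Delta(\de x_l)\one$ is then the same for both. Lemma \ref{kernel}(i) and \eqref{tele} give $\|P_1^l-P_2^l\|\to0$ for $l\le e^{c\Delta}$, with $c$ small. Conclude with Lemma \ref{cut}.
\end{proof}

\section{Application to specific motions}\label{sec:appl}

\subsection{Resampled velocities and the minimax rate}
A {\it resampling motion} draws a fresh velocity from a fixed law at the times of a Poisson process. Thus $Q=\lambda(\one\pi-{\rm Id})$, with all $\pi_x>0$ and $v_1<\dots<v_m$. These motions admit the best hidden changes that regularity allows.

\begin{lemma}\label{extremal}
Every resampling motion $M$ is regular. There is a smooth curve of motions $M^x$, for $x$ near $1$, with $M^1=M$ and $|M^x-M|\asymp|x-1|$, such that for $x\ne1$ the change from $M$ to $M^x$ is hidden and has order $2m-2$.
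\end{lemma}

\begin{proof}
Rescaling time multiplies $\psi$ by a constant, and adding a constant to $v$ adds a linear term to $\psi$. Neither affects $K$. So we may assume $\lambda=1$ and $\mu=0$.

Use the orthonormal polynomials in $v$, of degrees $0,\dots,m-1$, as a basis of $L^2(\pi)$. In this basis $Q$ becomes $\bar Q=-{\rm diag}(0,1,\dots,1)$. The matrix $V$ becomes a symmetric tridiagonal matrix $\bar V$, with diagonal $\alpha_0=0,\alpha_1,\dots,\alpha_{m-1}$ and off-diagonal entries $\beta_1,\dots,\beta_{m-1}>0$.

Let $\Theta={\rm diag}(1,\dots,1,\sqrt x)$. Diagonalize $\Theta\bar V\Theta=O^\top V^xO$, with the entries of $V^x$ increasing and with $O$ orthogonal and having a positive first column. Let $\mathsf S$ be obtained by dividing each row of $O$ by its first entry. Then $V^x=\mathsf S\Theta\bar V\Theta\mathsf S^{-1}$, and we define
$$Q^x=\mathsf S\,\Theta\bar Q\Theta\,\mathsf S^{-1}.$$
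These matrices are smooth in $x$ and equal $V$ and $Q$ at $x=1$. The first column of $\mathsf S$ is $\one$, so $Q^x\one=0$. The off-diagonal entries of $Q^x$ are positive for $x$ near $1$. So we have a motion $M^x$. Since ${\rm tr}\,Q^x=2-m-x$, we have $|M^x-M|\asymp|x-1|$.

The eigenvalue problem for $M^x$ is equivalent to
\begin{equation}\label{pencil}
(\bar Q+u\bar V)\,y^x(u)=\psi^x(u)\,\Theta^{-2}y^x(u),\qquad y_0^x=1,
\end{equation}
and
\begin{equation}\label{Kx}
K^x(u,w)=\sum_{i<m-1}y_i^x(u)y_i^x(w)+\frac1x\,y_{m-1}^x(u)y_{m-1}^x(w).
\end{equation}
Solve \eqref{pencil} from the last row upwards. We get $y_i^x=t_i^xy_{i-1}^x$, where
$$t_i^x=\frac{u\beta_i}{1+\Theta_{ii}^{-2}\psi^x-u\alpha_i-u\beta_{i+1}t_{i+1}^x},\qquad 1\le i\le m-1,$$
and the last term of the denominator is absent for $i=m-1$. The first row gives $\psi^x=u\beta_1t_1^x=O(u^2)$. Also $y_i^x=\beta_1\cdots\beta_i\,u^i(1+O(u))$. So the first $m$ Taylor coefficients of $y^x$ form an invertible triangular matrix. By \eqref{Kx}, $G$ is invertible and $M^x$ is regular.

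The matrix $\bar Q+u\bar V$ is symmetric. Pairing \eqref{pencil} with $y^1$ therefore gives
$$(\psi^x-\psi^1)\,y^1\cdot y^x=(1-1/x)\,\psi^x\,y_{m-1}^1y_{m-1}^x=O(u^{2m}).$$
Thus $\psi_1,\dots,\psi_{2m-1}$ do not depend on $x$, and the change is hidden.

Next, $t_{m-1}^x/t_{m-1}^1=1+O(u^2)$. Downward induction gives $t_i^x/t_i^1=1+O(u^{2(m-i)})$, and hence $y_i^x/y_i^1=1+O(u^{2(m-i)})$. So $y_i^x(u)y_i^x(w)$ depends on $x$ only in total degree at least $2m$. By \eqref{Kx},
$$K^x-K^1=(1/x-1)(\beta_1\cdots\beta_{m-1})^2(uw)^{m-1}+\text{terms of degree at least }2m .$$
The order is therefore exactly $2m-2$.
\end{proof}

\begin{theorem}\label{minimax}
Let $\mathcal K$ be a compact set of regular motions with $m\ge2$ states that contains a neighbourhood of a resampling motion. There is $\rho_0>0$ with the following property. Let $\Delta^{-\kappa}\le\rho_n\le\rho_0$ for some fixed $\kappa$, and put
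$$R_n=\Delta^{2m-1}/\rho_n^2 .$$
Suprema are over $M_1,M_2\in\mathcal K$ with $|M_2-M_1|\ge\rho_n$ and over $\theta\in[2\delta T,(1-2\delta)T]$.

{\rm(i)} If $R_n/T\to0$, the estimator \eqref{est} with $D=2m$ satisfies
$$\lim_{x\to\infty}\limsup_n\ \sup P_\theta\{|\hat\theta-\theta|\ge xR_n\}=0,$$
while, with the infimum over all estimators,
$$\lim_{x\to0}\liminf_n\ \inf_{\tilde\theta}\sup P_\theta\{|\tilde\theta-\theta|\ge xR_n\}\ge\frac12 .$$

{\rm(ii)} If $R_n/T\not\to0$, no estimator of $\theta/T$ is uniformly consistent.

{\rm(iii)} Under the conditions on $T$ in Theorem \ref{param}, no estimator of the motion has error $o_p(\sqrt{\Delta^{2m-1}/T})$ uniformly over $\mathcal K$, even from a stationary record without a change.
\end{theorem}

\begin{proof}
Along any sequence of admissible parameters, Corollary \ref{upper} gives $I_n\ge c\Delta/R_n$. In case (i), Theorem \ref{rate} then gives $\hat\theta-\theta=O_p(R_n)$. Since the sequence is arbitrary, the bound is uniform.

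For the lower bounds let $M_1=M$ be the resampling motion. Let $M_2=M^{x_n}$, with $|x_n-1|\asymp\rho_n$ and $|M_2-M_1|\ge\rho_n$. If $\rho_0$ is small, $M_2\in\mathcal K$. The invariants of level below $2m-2$ agree, and each of the others differs by $O(\rho_n)$. Together with \eqref{lowinfo}, this gives
$$I_n\asymp\rho_n^2\Delta^{-(2m-2)}=\Delta/R_n .$$
Condition \eqref{P} holds, and \eqref{H} holds by Remark \ref{Hreg}. Now \eqref{lower} with $\theta=T/2$ completes (i). Theorem \ref{limit}(ii), along a subsequence, gives (ii).

For (iii), take $x_n-1=\sqrt{\Delta^{2m-1}/T}$, so that $I_n\asymp1/n$. By Theorem \ref{lan}, the stationary records of $M$ and $M^{x_n}$ are mutually contiguous. The two motions are at a distance of order $x_n-1$.
\end{proof}

\begin{remark}
Changes of high order are not confined to special motions. Let $m\ge3$, and let $M$ be regular with all switching rates positive. By Theorem \ref{recon}, $\Xi$ is a local system of coordinates at $M$. Varying $\phi_{m-1,m-1}$ alone gives a hidden change that preserves every invariant of level at most $m$. So the largest order of a hidden change from $M$ to another regular motion lies between $m+1$ and $2m-2$. For $m\ge4$ we do not determine its value at a generic $M$.
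\end{remark}

\subsection{The telegraph process}
Every motion with two states and $v_1<v_2$ is a resampling motion, and hence regular. For velocities $\pm v$ and switching rate $\lambda$ we have $\psi(u)=\sqrt{\lambda^2+v^2u^2}-\lambda$, and the velocity has covariance $v^2e^{-2\lambda|t|}$. Therefore
$$\sigma^2=\frac{v^2}\lambda,\qquad\psi_3=0,\qquad\psi_4=-\frac{\sigma^4}{8\lambda},\qquad\phi_{11}=\frac{\sigma^2}{4\lambda}.$$
Suppose that the rate changes from a fixed $\lambda_1$ to a fixed $\lambda_2\ne\lambda_1$, and that the speed changes so as to preserve $v^2/\lambda$. Then $k=2$. For $D=4$ and $T/\Delta^3\to\infty$, Theorem \ref{dich} gives
$$\frac9{16}\left(\frac1{\lambda_1}-\frac1{\lambda_2}\right)^2\frac{\hat\theta-\theta}{\Delta^3}\stackrel{d}{\to}\arg\max_u\left\{W(u)-\frac{|u|}2\right\}.$$
The three terms of \eqref{I} are in the ratio $6:1:2$. They come from the fourth cumulant, the correlation of adjacent increments, and the finite-mesh correction to the variance.

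\subsection{Three and four velocities}
Some condition such as regularity is needed in Theorem \ref{minimax}, even when the velocities are distinct.

\begin{theorem}\label{four}
{\rm(i)} Let $m\le3$. Every hidden change between two different motions with strictly increasing velocities has finite order.

{\rm(ii)} For $0<\beta<1$, consider the motion with velocities $(-2,-2\beta,2\beta,2)$ and generator
$$\begin{pmatrix}
-2&1-\beta&1+\beta&0\\
1-\beta&-2&0&1+\beta\\
1+\beta&0&-2&1-\beta\\
0&1+\beta&1-\beta&-2
\end{pmatrix}.$$
Every change of $\beta$ is hidden and has infinite order.
\end{theorem}

\begin{proof}
(i) The Perron vector $r(u)$ is analytic on the whole real line. Its direction tends to the last coordinate vector as $u\to+\infty$, and to the first as $u\to-\infty$. Also $r(0)=\one$. For $m\le3$ these vectors span $\mathbb R^m$. By analyticity the Taylor coefficients $r_b$ span $\mathbb R^m$, and in the same way so do the $\ell_a$.

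Choose $m$ indices $b$, including $0$, and $m$ indices $a$ that give bases for $M_1$. The corresponding submatrix of $(K_{ab})$ is invertible. With these rows and columns, the proof of Theorem \ref{recon} recovers from $(\psi,K)$ any motion with increasing velocities that has these two functions. So infinite order implies $M_2=M_1$.

(ii) Put $u=\sinh x$. Direct multiplication shows that $(e^{-x},1,1,e^{x})^\top$ is an eigenvector of $Q+uV$, with eigenvalue $2\cosh x-2$. The matrix is symmetric and $\pi$ is uniform. Hence $\psi$, $r$, $\ell$ and $K$ do not depend on $\beta$.
\end{proof}

In this example the slow speed can change from nearly $0$ to nearly $2$, and no test detects it while $T\le e^{c\Delta}$. An exponentially long record is also sufficient. In the stationary motion an increment equals $\pm2\beta\Delta$ with probability $e^{-2\Delta}/2$, and these values have probability zero for any other $\beta$.

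\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, J. (1994). Least squares estimation of a shift in linear processes. {\it J. Time Ser. Anal.} 15, 453--472.
\item Bandeira, A.S., Niles-Weed, J., Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. {\it Math. Stat. Learn.} 2, 25--75.
\item B\"auerle, N., Gilitschenski, I., Hanebeck, U.D. (2016). Exact and approximate hidden Markov chain filters based on discrete observations. {\it Stat. Risk Model.}; arXiv:1411.0849.
\item Carpentier, A., Duval, C., Mariucci, E. (2021). Total variation distance for discretely observed L\'evy processes: a Gaussian approximation of the small jumps. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 57; arXiv:1810.02998.
\item Dachian, S. (2010). On limiting likelihood ratio processes of some change-point type statistical models. {\it J. Statist. Plann. Inference} 140; arXiv:0907.0440.
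\item De Gregorio, A., Iacus, S.M. (2007). Change point estimation for the telegraph process observed at discrete times. arXiv:0705.0503.
\item De Gregorio, A., Iacus, S.M. (2008). Parametric estimation for the standard and geometric telegraph process observed at discrete times. {\it Stat. Inference Stoch. Process.} 11, 249--263.
\item Duval, C. (2014). When is it no longer possible to estimate a compound Poisson process? {\it Electron. J. Stat.} 8, 274--301.
\item Duval, C., Hoffmann, M. (2011). Statistical inference across time scales. {\it Electron. J. Stat.} 5; arXiv:1106.1031.
\item Ethier, S.N., Kurtz, T.G. (1986). {\it Markov Processes: Characterization and Convergence}. Wiley.
\item Goldstein, S. (1951). On diffusion by discontinuous movements, and on the telegraph equation. {\it Quart. J. Mech. Appl. Math.} 4, 129--156.
\item Griego, R.J., Hersh, R. (1969). Random evolutions, Markov chains, and systems of partial differential equations. {\it Proc. Natl. Acad. Sci. USA} 62, 305--308.
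\item Heinrich, P., Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. {\it Ann. Statist.} 46, 2844--2870.
\item Iacus, S.M., Yoshida, N. (2006). Estimation for the discretely observed telegraph process. arXiv:math/0612784.
\item Ibragimov, I.A., Khasminskii, R.Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. Springer.
\item Kac, M. (1974). A stochastic model related to the telegrapher's equation. {\it Rocky Mountain J. Math.} 4, 497--509.
\item Kato, T. (1966). {\it Perturbation Theory for Linear Operators}. Springer.
\item Kim, J., Pollard, D. (1990). Cube root asymptotics. {\it Ann. Statist.} 18, 191--219.
\item Konakov, V., Mammen, E., Woerner, J. (2014). Statistical convergence of Markov experiments to diffusion limits. {\it Bernoulli} 20; arXiv:1201.6307.
\item Mayo, A.J., Antoulas, A.C. (2007). A framework for the solution of the generalized realization problem. {\it Linear Algebra Appl.} 425, 634--662.
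\item Nagaev, S.V. (1957). Some limit theorems for stationary Markov chains. {\it Theory Probab. Appl.} 2, 378--406.
\item Othmer, H.G., Dunbar, S.R., Alt, W. (1988). Models of dispersal in biological systems. {\it J. Math. Biol.} 26, 263--298.
\item van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\end{list}

\end{document}
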